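# A Geometric Converse for the Pooled Data Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooled data problem, each of $p$ items carries one of $d$ labels, and a test reports how often each label occurs in a chosen pool. Scarlett and Cevher proved that when the number of tests is below an explicit threshold of order $p/\log p$, the error probability of every decoder tends to one. We give a short, self-contained proof of this theorem. It is an induction on the number of measurements, with Pythagoras' theorem as the inductive step, and it needs no concentration inequality and no typical set. With no extra work, the proof covers adaptive tests and shows that the success probability is exponentially small.

## 1 Introduction

Suppose that every member of a population has a hidden label, and that the labels can only be examined in aggregate: we choose a pool of items and are told the histogram of its labels. The *pooled data* problem, introduced by Wang et al. [1], asks how many such tests are needed to recover all of the labels. With two labels, it is a version of the coin weighing problem studied by Erdős and Rényi [2].

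Without noise, the answer is known to first order. El Alaoui et al. [3] gave a sufficient number of tests. The main theorem of Scarlett and Cevher [4, Thm. 1] is the matching strong converse, which establishes a phase transition. This paper gives a simpler proof of that theorem. We first fix the model and then compare the arguments.

### 1.1 Problem setup

We keep the notation of [4]. Fix $d\ge2$ and a probability vector $\pi=(\pi_1,\dots,\pi_d)$, with the labels numbered so that $\pi_1\ge\dots\ge\pi_d$. We assume $\pi_2>0$, since otherwise there is nothing to recover and the threshold is zero. Let $\mathcal B(\pi)\subseteq[d]^p$ be the set of sequences with empirical distribution $\pi$, where $\pi$ is implicitly rounded to multiples of $1/p$. The unknown label vector $\beta$ is uniform on $\mathcal B(\pi)$.

A test is a vector $X\in\{0,1\}^p$, and its outcome consists of the counts
$$
N_t(\beta,X)=\sum_{j=1}^p X_j\,\mathbf 1\{\beta_j=t\},\qquad t\in[d]. \tag{1}
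$$
A decoder sees $n$ tests and their outcomes, and returns an estimate $\hat\beta$. Its error probability is $P_{\mathrm e}=\mathbb P[\hat\beta\ne\beta]$. The design and the decoder may use randomness that is independent of $\beta$.

In [4], all tests are chosen in advance. We also allow *adaptive* designs, in which a test may depend on the earlier outcomes.

### 1.2 Contributions and comparisons to existing proofs

For $r\in[d-1]$, let $\pi^{(r)}$ be the distribution on $r$ labels obtained from $\pi$ by merging the labels $1,\dots,d-r+1$ into one. Put
$$
\Delta_r=H(\pi)-H(\pi^{(r)})>0,\qquad n^*=\frac{p}{\log p}\,\max_{r\in[d-1]}\frac{2\Delta_r}{d-r}. \tag{2}
$$
The following statements are known for each fixed $\eta\in(0,1)$.

- (Achievability [3]) If $n\ge(1+\eta)n^*$, then tests with i.i.d. Bernoulli$(q)$ entries, for any fixed $q\in(0,1)$, admit a decoder with $P_{\mathrm e}\to0$. We quote this only for context.
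- (Converse [4]) If $n\le(1-\eta)n^*$, then $P_{\mathrm e}\to1$ for every non-adaptive design and every decoder.

The difficulty in the converse is the factor $2$ in (2). A count can take $p+1$ values, yet one must show that it is worth only about $\frac12\log p$ nats. The direct counting arguments of [1, 3] miss this factor.

The usual way to obtain it is to show that each count concentrates near its mean when $\beta$ is random. For two labels and zero error, this goes back to [2], with a second moment proof by Moser [5] and an entropy proof by Pippenger [6]. Recent zero-error treatments, also non-adaptive, include [7, 8]. The entropy method extends to $d$ labels through Fano's inequality, but in that form it does not give $P_{\mathrm e}\to1$ [4, Sec. 2.2]. The only earlier proof of the full theorem that we know is the one in [4], which Table 1 compares with ours.

| | Proof in [4] | This paper |
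|---|---|---|
| Source of the factor $2$ | Hoeffding's inequality for sampling without replacement (cited) | Pythagoras' theorem (Lemma 1, proved here) |
| Atypical outcomes | Union bound and a separate error term | No separate treatment |
| Terms with $r>1$ | Genie reduction to a smaller instance, then an entropy identity | The same idea, as one factor in the count |
| Designs covered | Non-adaptive | Adaptive or non-adaptive |
| Resulting bound on $1-P_{\mathrm e}$ | $O(1/(p\log p))$ | $e^{-\Omega(p)}$ |

*Table 1: The two proofs of the converse. Both also use the standard estimate for $|\mathcal B(\pi)|$.*

Our contributions are the following.

1. We prove the converse from one deterministic inequality, which has a short inductive proof. The distribution of the counts is never examined.
2. The same proof gives exponential decay of the success probability, and shows that adaptivity does not lower the threshold. We have not found the adaptive statement in the literature, even for $d=2$. The lower bound usually quoted for adaptive weighings is the counting bound, which is smaller by a factor of two [9, 10].

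Several ingredients are borrowed. Fixing the positions of the $r-1$ rarest labels is the genie idea of [4]. Counting integer points in a ball with a Gaussian weight is a classical device, used for example by Mazo and Odlyzko [11]. Slicing a ball recursively by parallel hyperplanes underlies the lattice enumeration algorithm of Fincke and Pohst [12], and Hanrot and Stehlé [13] analyze such enumeration with Gaussian sums. What we add is the observation that slicing along the tests themselves gives the sharp converse.

**Notation.** We write $[d]=\{1,\dots,d\}$. Logarithms are natural, and $H$ is the Shannon entropy. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and matrices are treated as vectors of their entries. Asymptotic notation refers to $p\to\infty$ with $d$ and $\pi$ fixed.

## 2 Main result

**Theorem 1.** (Noiseless converse) *In the setting of Section 1.1, fix $\eta\in(0,1)$ and let $r$ attain the maximum in (2). If $n\le(1-\eta)n^*$, then every design, adaptive or not, and every decoder satisfy*
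$$
1-P_{\mathrm e}\le\exp\big(-\eta\Delta_r\,p+o(p)\big), \tag{3}
$$
*where the $o(p)$ term does not depend on the design or the decoder. In particular, $P_{\mathrm e}\to1$.*

The last assertion, restricted to non-adaptive designs, is [4, Thm. 1]. Together with the achievability result of [3], Theorem 1 places the phase transition at $n^*$ whether or not the tests are adaptive.

**Remark 1.** The conclusion $P_{\mathrm e}\to1$ also holds when the labels are i.i.d. with law $\pi$, and when the decoder may mislabel $o(p)$ items. Both extensions appear in [4] for non-adaptive designs. We derive them from our proof in the supplementary material.

**Example: Coin weighing.** Take $d=2$ and $\pi=(\frac12,\frac12)$. Theorem 1 shows that finding all counterfeit coins among $p$ coins with a spring scale takes at least $(2-o(1))\,p/\log_2p$ weighings, even when each weighing may depend on the previous results. The non-adaptive constructions of Lindström [14] and of Cantor and Mills [15] use $(2+o(1))\,p/\log_2p$ weighings, so they are asymptotically optimal among adaptive strategies too.

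## 3 Proof of Theorem 1

The proof formalizes the following picture. The label vectors lie in a ball, and each observed count confines them to a slice of it, which is again a ball. A slice far from the center has a much smaller radius, so on average only about $\sqrt p$ slices matter per count.

**Step 1: Slicing.** A *question* about an unknown point $z\in\mathbb Z^k$ asks for the integer $\langle x,z\rangle$, where $x\in\mathbb Z^k$ and $\|x\|^2\le p$. A finite set $S\subset\mathbb Z^k$ is *resolved by $m$ questions* if some deterministic strategy of $m$ questions, each of which may depend on the earlier answers, gives distinct answer sequences for distinct points of $S$.

**Lemma 1.** *Let $\lambda>0$ and $K=1+2\sqrt{p/\lambda}$. If $S$ is resolved by $m$ questions, then for every $c\in\mathbb R^k$,*
$$
\sum_{z\in S}e^{-\lambda\|z-c\|^2}\le K^m. \tag{4}
$$

*Proof.* We use induction on $m$. If $m=0$, then $|S|\le1$ and (4) holds.

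Otherwise, let $x$ be the first question. For each answer $y$ that occurs, the set $S_y=\{z\in S:\langle x,z\rangle=y\}$ is resolved by $m-1$ questions. Let $c_y$ be the orthogonal projection of $c$ onto the affine subspace $\{v:\langle x,v\rangle=y\}$. Then $|y-\langle x,c\rangle|=|\langle x,c_y-c\rangle|\le\sqrt p\,\|c_y-c\|$, so Pythagoras' theorem gives, for $z\in S_y$,
$$
\|z-c\|^2=\|z-c_y\|^2+\|c_y-c\|^2\ \ge\ \|z-c_y\|^2+\frac{(y-\langle x,c\rangle)^2}{p}.
$$
Applying the induction hypothesis to each $S_y$ with center $c_y$, we obtain
$$
\sum_{z\in S}e^{-\lambda\|z-c\|^2}
\le K^{m-1}\sum_{y\in\mathbb Z}e^{-\lambda(y-\langle x,c\rangle)^2/p}
\le K^{m-1}\Big(1+\int_{\mathbb R}e^{-\lambda u^2/p}\,du\Big)\le K^m.
$$
The second inequality holds because the sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. The third uses $\int_{\mathbb R}e^{-u^2}du<2$. ∎

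**Step 2: Counting correctly decoded sequences.** By averaging over their randomness, it suffices to treat a deterministic design and decoder. Merging the labels $1,\dots,d-r+1$ maps $\mathcal B(\pi)$ to $\mathcal B(\pi^{(r)})$. Fix a merged sequence, and let $S$ be the set of its preimages that are decoded correctly.

Identify $b\in S$ with the $p\times d$ matrix $z$ with entries $z_{jt}=\mathbf 1\{b_j=t\}$, so that $\|z\|^2=p$. Each count $N_t(b,X)$ is the answer to a question: take $x$ to have $X$ in column $t$ and zeros elsewhere.

For any test, the merged sequence already determines $N_1+\dots+N_{d-r+1}$ and every $N_t$ with $t>d-r+1$. Hence, on $S$, the $d-r$ counts $N_1,\dots,N_{d-r}$ determine the whole outcome. We can therefore run the design using $d-r$ questions per test, after which the decoder returns $b$. Thus $S$ is resolved by $n(d-r)$ questions.

Lemma 1 with $c=0$ gives $|S|\le e^{\lambda p}K^{n(d-r)}$. Summing over the merged sequences and using the uniformity of $\beta$, we get
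$$
1-P_{\mathrm e}\le\frac{|\mathcal B(\pi^{(r)})|}{|\mathcal B(\pi)|}\;e^{\lambda p}\,K^{n(d-r)}. \tag{5}
$$

**Step 3: Asymptotics.** By Stirling's formula, the ratio of multinomial coefficients in (5) is $e^{-\Delta_rp+o(p)}$. Take $\lambda=1/\log p$, so that $\lambda p=o(p)$ and $\log K=(\frac12+o(1))\log p$. The hypothesis on $n$ says that $n(d-r)\le2(1-\eta)\Delta_r\,p/\log p$. Therefore
$$
1-P_{\mathrm e}\le\exp\big(-\Delta_rp+(1-\eta)\Delta_rp+o(p)\big),
$$
which is (3). ∎

## 4 Conclusion

The sharp converse for noiseless pooled data follows from two features of the model: the encoded label vectors have squared norm $p$, and each count is an inner product with an integer vector of squared norm at most $p$. The induction handles one count at a time, so it does not matter when the tests are chosen.

The argument relies on exact answers, and it does not replace the bounds of [4] for noisy tests. It would be interesting to know whether a version of Lemma 1 for noisy answers gives strong converses in that setting.

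## Supplementary Material

This part proves Remark 1 and is not needed for Theorem 1. Throughout, $n\le(1-\eta)n^*$ and $r$ attains the maximum in (2).

### A Extension to i.i.d. labels

Let the labels be i.i.d. with law $\pi$, and let $\hat\pi$ be their empirical distribution. Given $\hat\pi$, the vector $\beta$ is uniform on $\mathcal B(\hat\pi)$. Step 2 does not use the ordering of the proportions. Hence (5), with $\hat\pi$ in place of $\pi$ and the same labels merged, bounds the conditional success probability.

By Chebyshev's inequality, $\max_t|\hat\pi_t-\pi_t|\le p^{-1/4}$ with probability $1-o(1)$. Since $H$ is continuous, the estimates of Step 3 hold uniformly over such $\hat\pi$. Thus $P_{\mathrm e}\to1$.

### B Extension to approximate recovery

Let $P_{\mathrm e}(q_{\max})$ be the probability that $\hat\beta$ and $\beta$ differ in more than $q_{\max}$ positions. As before, we may take the design and decoder to be deterministic.

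In Step 2, let $S$ instead contain one representative of each outcome sequence produced by the preimages of the fixed merged sequence. This set is again resolved by $n(d-r)$ questions. So at most $|\mathcal B(\pi^{(r)})|\,e^{\lambda p}K^{n(d-r)}$ outcome sequences occur in total.

Each outcome sequence yields one estimate, and at most $V=\sum_{j=0}^{q_{\max}}\binom pj(d-1)^j$ label vectors lie within Hamming distance $q_{\max}$ of that estimate. Therefore $1-P_{\mathrm e}(q_{\max})$ is at most $V$ times the right-hand side of (5). If $q_{\max}=o(p)$, then $V=e^{o(p)}$, and (3) holds with $P_{\mathrm e}(q_{\max})$ in place of $P_{\mathrm e}$.
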